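\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\newcommand{\inI}[1]{#1{\in}\mathcal{I}}
\newcommand{\nI}[1]{#1{\notin}\mathcal{I}}
\newcommand{\need}{\mathit{need}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\key}{\mathit{key}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\begin{frontmatter}
\title{Combining State Space Reductions in the Maude-NPA Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maude-NPA searches backwards from an attack pattern and relies on several state space reductions. We ask whether these reductions, as defined by Escobar, Meadows and Meseguer in 2011, are complete when used together. They are not: transition subsumption and the learn-only-once check can jointly remove every attack on a protocol with three strands. We then consider guards on subsumption that depend on the differences between two nodes in depth and in the numbers of negative facts of each kind. Such a guard restores completeness, for all protocols and fair search orders, exactly when no sum of permitted differences lowers a count of negative facts while raising no coordinate. In particular, it is enough that the subsuming state have no more negative facts than the subsumed one. When learn-only-once is the only unreachability test, this counting guard terminates whenever any safe guard of this class does. We also show that the super-lazy intruder, as defined, loses attacks in two further ways, and prove a modified version complete together with restricted subsumption and any sound unreachability test. The results concern the calculus, not its implementation.
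\end{abstract}
\end{frontmatter}

\section{Introduction}

Maude-NPA \cite{EMM06} analyzes cryptographic protocols modulo equations and for an unbounded number of sessions. It narrows backwards from an attack pattern, and declares the pattern unreachable if the search is exhausted without meeting an initial state. The unreduced search is rarely finite, so such a verdict depends on the reductions described by Escobar, Meadows and Meseguer \cite{EMM11}. These include grammars, the detection of inconsistent states, transition subsumption and the super-lazy intruder.

The completeness arguments in \cite{EMM11} treat one reduction at a time, apart from one interaction between subsumption and resuscitated states. Yet the reductions disagree about which parts of a state matter. The learn-only-once check rejects a state because of its negative facts $\nI{t}$, and the super-lazy intruder abandons a state because of its ghosts. Subsumption ignores both. A state may therefore be discarded in favor of another whose descendants are later eliminated for reasons that did not apply to the first.

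In this paper we ask how much subsumption must know about the history of a state for the reductions to work together. We consider attack patterns made of positive facts and instances of role prefixes, over any theory with finitary unification.
\begin{enumerate}
\item Subsumption and the learn-only-once check are jointly incomplete, even in a breadth-first search (Example~\ref{ex:basic}).
\item We characterize the safe guards among those that depend on differences in depth and in counts of negative facts (Theorem~\ref{thm:safe}). The negative facts themselves need not be compared: counting them is enough.
\item If only violations of learn-only-once are rejected, a fair and eager search with the counting guard stops exactly when finitely many nodes subsume the whole narrowing tree. No safe guard of our class stops more often, and neither does subsumption used alone (Theorem~\ref{thm:term}).
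\item The super-lazy intruder is incomplete with subsumption, and also without it (Examples~\ref{ex:ghost} and~\ref{ex:partial}). With a modified rollback and a restriction on subsuming states, it is complete together with subsumption and any sound unreachability test (Theorem~\ref{thm:lazy}).
\end{enumerate}
The positive results use a form of subsumption that makes the treatment of fresh variables explicit (Definition~\ref{def:cover}). The counterexamples apply to the relation of \cite{EMM11} itself. We have not checked them against the later journal version \cite{EMMS14} or against the tool, and make no claim about either.

Subsumption for narrowing was studied by Escobar and Meseguer \cite{EM07}, and its layer-by-layer use in Maude-NPA has been parallelized by Do et al.\ \cite{DREO25}. Conflicts between caching and path-dependent pruning are known elsewhere. They occur in model elimination \cite{AS92}, in game search as the graph history interaction problem \cite{KM04}, in iterative deepening \cite{AKF10}, and between move pruning and duplicate detection \cite{Holte13}. The idea of protecting a cheapest solution is standard in heuristic search, and our use of finite bases follows the theory of well-structured transition systems \cite{FS01}. To our knowledge, the conflicts in Maude-NPA, the exact characterization and the termination theorem are new.

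Section~\ref{sec:background} fixes notation and Section~\ref{sec:model} presents the execution model. Section~\ref{sec:combining} contains the counterexamples and the three theorems. Section~\ref{sec:comparison} compares some concrete guards, and Section~\ref{sec:conclusions} concludes.

\section{Background on Terms and Orders}\label{sec:background}

We fix an order-sorted signature and an equational theory $E$ in which finite systems of equations have finite complete sets of unifiers. Terms are always compared modulo $E$. The only terms of sort $\mathsf{Fresh}$ are variables, and $E$ does not identify two of them. We write $\gamma\sigma$ for $\sigma$ followed by $\gamma$.

Vectors are ordered componentwise by $\le$, and $|u|$ is the sum of the coordinates of $u$. We use Dickson's lemma: every subset of $\NN^n$ has finitely many minimal elements. We also use Farkas' lemma: a rational system $Ba\ge b$ has no solution if and only if there is a rational row vector $\lambda\ge0$ with $\lambda B=0$ and $\lambda b>0$.

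\section{The Execution Model}\label{sec:model}

A \emph{protocol} is a finite set of \emph{roles} $::r_1,\ldots,r_j::[m_1^\pm,\ldots,m_n^\pm]$, including those of the intruder. Here $m^+$ is an output, $m^-$ is an input, and the \emph{header} $r_1,\ldots,r_j$ lists the fresh variables that the role generates. To let a guard distinguish kinds of outputs, such as honest ones and the intruder's, we give each output of a role a \emph{color} in $\{1,\ldots,k\}$. Instances inherit colors. The setting of \cite{EMM11} is $k=1$.

In a state, a bar divides each strand into a past and a future. No backwards rule reads the future, so we record only the header and the past. A \emph{state} $S$ consists of three finite multisets:
\begin{itemize}
\item strands, each an instance of the header and a prefix of some role;
\item \emph{goals}, the terms $t$ of the facts $\inI{t}$;
\item \emph{negative facts}, the terms $t$ of the facts $\nI{t}$.
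\end{itemize}
The number of negative facts, with multiplicity, is $\ell(S)$. All header variables of a state must be distinct, and a substitution is \emph{admissible} if it keeps them distinct. Instances of states are always taken under admissible substitutions.

We build in the priority of inputs \cite[Section 4.4]{EMM11}: inputs at the end of a past are at once removed and made goals. Thus each past either ends in an output or is empty, in which case the strand is \emph{initial}. A state is \emph{initial} if it has no goals and all its strands are initial. The set $\need(S)$ consists of the goals of $S$ and the inputs in its pasts. An \emph{attack pattern} $A$ is a state without negative facts.

\subsection{Backwards Reachability}

To \emph{retract} an output $m^+$ that ends a past is to delete it and then make goals of the inputs that now end that past. There are three kinds of \emph{steps} $U\to V$, corresponding to Rules (2), (3) and (4) or (6) of \cite{EMM11}.
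\begin{description}
\item[Skip.] Retract the last output of a strand.
\item[Learn.] If a past ends in $m^+$ and $m$ is a goal, remove one or more copies of this goal, add the negative fact $m$, and retract the output.
\item[New.] Add an instance of a role prefix that ends in an output, keeping all header variables distinct, and apply Learn to it.
\end{description}
Learn and New are \emph{learning steps}, and have the color of the output used. A \emph{derivation} $\delta$ is a finite sequence of steps. Its \emph{cost} is $\cost(\delta)=(v,n)\in\NN^k\times\NN$, where $v$ counts its learning steps by color and $n$ is its length. An \emph{$A$-derivation} starts at an instance of $A$. It is a \emph{run} if it ends in an initial state. Runs are attacks read backwards.

A \emph{narrowing step} is a Skip step, or a learning step preceded by an admissible unifier. The unifier comes from a finite complete set for the output and a nonempty set of goal occurrences, with roles renamed apart. Unifying several goals at once reflects the idempotence of the intruder's knowledge in \cite[Section 4.3]{EMM11}. Narrowing from $A$ generates the finitely branching \emph{narrowing tree}. The cost of a node is that of the steps leading to it.

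We use the two usual properties of narrowing (cf.\ \cite{MT07}).
\begin{description}
\item[(N1)] Derivations are preserved by substitutions admissible for their last state, and by adding the same goals to all their states. In particular, each instance of a node $S$ ends an $A$-derivation of cost $\cost(S)$.
\item[(N2)] If $\gamma S\to U$, then a narrowing step of the same cost, with unifier $\sigma$, leads from $S$ to some $S'$ with $\gamma'S'=U$. Here $\gamma'\sigma$ can be taken to agree with $\gamma$ on any given finite set of variables.
\end{description}
The first is immediate, since strands are never deleted. For the second, extend $\gamma$ to the renamed role if there is one. It unifies the output with the removed goals, so it factors through a member $\sigma$ of the complete set. This $\sigma$ is admissible because the extended $\gamma$ is.

\subsection{Unreachability Tests}

A state is \emph{clean} if none of its negative facts lies in $\need(S)$. A derivation is clean if all its states are. The \emph{learn-only-once check}, cases 1 and 2 in \cite[Section 4.5]{EMM11}, rejects the states that are not clean.

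We say that $U$ is \emph{contained} in $V$, written $U\sqsubseteq V$, if every goal of $U$ is a goal of $V$, and the strands and negative facts of $U$ are submultisets of those of $V$.

\begin{definition}[Sound Test]
A test is \emph{sound} if it rejects no state that has an instance contained in a state of a clean run.
\end{definition}

The learn-only-once check is sound, since a violation survives both instantiation and enlargement. Using several sound tests together gives a sound test. Grammars and the two checks on fresh variables in \cite{EMM11} are designed to detect unreachability in this sense, under the normal form assumptions made there. We do not reprove this, and our completeness theorems take the soundness of the test as a hypothesis.

\section{Combining the Reductions}\label{sec:combining}

\subsection{Transition Subsumption and Inconsistent States}

In \cite[Section 4.6]{EMM11}, $S\blacktriangleright S'$ holds if, after a substitution, the goals and non-initial strands of $S$ appear in $S'$. A new node is discarded if an earlier node subsumes it.

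\begin{example}\label{ex:basic}
Let $b,c$ be constants, and take the roles
\[
[b^+],\qquad [b^-,c^+],\qquad [c^-,b^+].
\]
The pattern $[c^-,b^+\mid nil]\ \&\ \inI{b}$ is reached by executing the three roles in order. It has four successors. Skip and Learn give
\[
S_1=[nil\mid c^-,b^+]\ \&\ (\inI{c},\inI{b}),\qquad
S_2=[nil\mid c^-,b^+]\ \&\ (\inI{c},\nI{b}),
\]
and the other two learn $b$ from a new strand. The state $S_2$ is clean and $S_2\blacktriangleright S_1$. So $S_1$ is discarded if $S_2$ is generated first, or if all states of a layer are compared with each other.

Each remaining state has the negative fact $b$ and needs $c$. The only source of $c$ is $[b^-,c^+]$, which makes $b$ a goal, and the result is rejected. No constant can be learned twice on a surviving branch, so the search is finite. It ends without finding an attack.
\end{example}

This does not contradict Theorem 3 of \cite{EMM11}. There is a derivation from $S_2$ to an initial state, but it is not clean.

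For the positive results we use the following form of subsumption.

\begin{definition}[Covering]\label{def:cover}
We write $U\unlhd V$ if
\begin{enumerate}
\item every goal of $U$ lies in $\need(V)$;
\item some strands of $U$, including all non-initial ones, are matched injectively with equal strands of $V$;
\item the header variables of the unmatched strands of $U$ do not occur in $V$.
\end{enumerate}
A state $S$ \emph{covers} $V$ if $\theta S\unlhd V$ for some admissible $\theta$.
\end{definition}

Like $\blacktriangleright$, covering does not compare negative facts. It also ignores futures and lets a goal match a pending input. Condition 3 prevents an ignored strand from owning a fresh value that a derivation from $V$ must generate. For $k=1$, with strands matched injectively, $S\blacktriangleright V$ implies that $S$ covers $V$ whenever no header variable of an initial strand of $S$ occurs in a goal or a past of $S$.

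A state covers its instances and the states containing it. Covering is transitive. Indeed, let $\theta S\unlhd V$ and $\theta'V\unlhd W$. Choose $\theta'$ to send the unmatched header variables of $\theta S$ to distinct new variables, compose the matchings, and note that $\need(\theta'V)\subseteq\need(W)$. Finally, the states that cover the empty state are exactly the initial ones, and they cover every state.

The first lemma refines the simulation argument of \cite[Section 4.6]{EMM11} by keeping track of costs.

\begin{lemma}[Simulation]\label{lem:sim}
Let $\delta:V_0\to\cdots\to V_n$ be a derivation.
\begin{enumerate}
\item[(a)] Suppose that $U_0\unlhd V_0$ and that the unmatched header variables of $U_0$ do not occur in $\delta$. Then there are states $U_i\unlhd V_i$, with the same unmatched strands, such that $U_{i+1}=U_i$ or $U_i\to U_{i+1}$. This step learns a term only if $V_i\to V_{i+1}$ learns that term with the same color. If $U_0\sqsubseteq V_0$, we can take $U_i\sqsubseteq V_i$ for all $i$.
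\item[(b)] If $S$ covers $V_0$, then some instance of $S$ has a derivation $\delta'$ to a state covering $V_n$, with $\cost(\delta')\le\cost(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $V_i\to V_{i+1}$ retract the output $m^+$ of a strand $s$. Call the step \emph{relevant} if it is a learning step and $m$ is a goal of $U_i$.

If $s$ is matched with a strand of $U_i$, retract the same output there. Use Learn, removing all copies of $m$, if the step is relevant, and Skip otherwise.

If $s$ is not matched and the step is relevant, introduce $s$ by New, remove all copies of $m$, and match the two strands. The header of $s$ is disjoint from those of the matched strands, which are other strands of $V_i$, and from those of the unmatched strands by hypothesis. If $s$ is not matched and the step is not relevant, let $U_{i+1}=U_i$.

Matched strands remain equal. The only term that can leave the goals of $V_i$, or the set $\need(V_i)$, is a term learned by the step, and no old copy of such a term remains a goal of $U_{i+1}$. Every goal added to $U_{i+1}$ is also added to $V_{i+1}$. Hence $\unlhd$ is preserved. So is $\sqsubseteq$, since every negative fact added to $U_{i+1}$ is added to $V_{i+1}$.

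(b) Take $\theta S\unlhd V_0$. Its unmatched header variables do not occur in $V_0$, so we can rename them away from $\delta$ and apply (a).\qed
\end{proof}

Next we show that a violation of learn-only-once is always wasteful, whether or not the derivation is a run.

\begin{lemma}\label{lem:clean}
If an $A$-derivation $\delta:V_0\to\cdots\to V_n$ is not clean, there is an $A$-derivation $\delta'$ to a state covering $V_n$ such that $\cost(\delta')\le\cost(\delta)$ and $\delta'$ has strictly fewer learning steps.
\end{lemma}
\begin{proof}
Let $t\in\need(V_i)$ be a negative fact of $V_i$. Since $V_0$ has no negative facts, some step $V_{j-1}\to V_j$ with $j\le i$ learns $t$. Follow $\delta$ up to $V_{j-1}$. Replace the next step by Skip if it is Learn, and omit it if it is New. Let $U$ be the resulting state.

Write $V_h^t$ for $V_h$ with one more goal $t$. Then $U\unlhd V_j^t$, with all strands matched. Lemma~\ref{lem:sim}(a), applied to $V_j^t\to\cdots\to V_i^t$, leads from $U$ to some $U'\unlhd V_i^t$. Since $t\in\need(V_i)$, we have $U'\unlhd V_i$. Apply the lemma again to $V_i\to\cdots\to V_n$. One learning step has been removed, and no coordinate of the cost has increased.\qed
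\end{proof}

\subsection{Guarded Subsumption}

A \emph{guard} is any set $C\subseteq\ZZ^{k+1}$. It permits discarding a node $S'$ in favor of a node $S$ when
\[
S\text{ covers }S'\qquad\text{and}\qquad\cost(S')-\cost(S)\in C.
\]
Unguarded subsumption is $C=\ZZ^{k+1}$. The \emph{counting guard} is the condition $\ell(S)\le\ell(S')$.

A \emph{search} keeps the root and repeatedly examines a new successor of a kept node. It may reject this successor if the test allows, or discard it in favor of a kept node if the guard allows. Otherwise it keeps it. The search stops when it keeps an initial state or has nothing left to examine. It is \emph{fair} if, unless it stops, it eventually examines every successor of every kept node. It is \emph{eager} if it rejects or discards whenever it may.

\begin{definition}[Safe Guard]
A set $K$ of nodes containing the root is \emph{closed} if every successor of a member of $K$ belongs to $K$, is rejected by the test, or may be discarded in favor of a member of $K$. A guard is \emph{safe} if, for every protocol with $k$ colors, every attack pattern that has a run, and every sound test, each closed set contains an initial state.
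\end{definition}

If a fair search never keeps an initial state, its kept nodes form a closed set. So a safe guard makes every fair search complete.

\begin{definition}[Gain]
A \emph{gain} is a vector $-(u,e)$ with $u\in\NN^k\setminus\{0\}$ and $e\in\NN$. A guard is \emph{gain-free} if no finite sum of its elements, repetitions allowed, is a gain.
\end{definition}

The next proposition serves for both completeness and termination.

\begin{proposition}\label{prop:cover}
Let $K$ be closed for a gain-free guard $C$, and let $V$ be covered by the last state of some $A$-derivation. Suppose that either (i) $V$ is empty and the test is sound, or (ii) the test rejects only states that are not clean. Then some member of $K$ covers $V$. The same holds for every guard if the test rejects nothing.
\end{proposition}
\begin{proof}
Write $x\preceq y$ if $y-x$ lies in the additive monoid generated by $C\cup\NN^{k+1}$. This is a translation-invariant preorder containing $\le$. Let $X$ be the set of costs of the $A$-derivations whose last state covers $V$. Among the finitely many $\le$-minimal elements of $X$, choose a $\preceq$-minimal one, $x^*$. Every element of $X$ lies above a $\le$-minimal one, so
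\begin{equation}\label{eq:min}
x\in X\text{ and }x\preceq x^*\quad\text{imply}\quad x^*\preceq x.
\end{equation}
Call an $A$-derivation \emph{optimal} if its last state covers $V$ and its cost is $\preceq x^*$.

Optimal derivations are clean. Otherwise, Lemma~\ref{lem:clean} turns one of cost $x$ into a derivation of cost $x'\in X$ such that $x'-x$ is a gain. Then $x'\preceq x\preceq x^*\preceq x'$ by \eqref{eq:min}. Hence $x'-x=z+y$, where $z$ is a sum of elements of $C$ and $y\ge0$. But then $z=(x'-x)-y$ is a gain, a contradiction.

Consider the pairs $(S,\delta)$ such that $S\in K$, the derivation $\delta$ leads from an instance of $S$ to a state covering $V$, and
\[
\cost(S)+\cost(\delta)\preceq x^*.
\]
The root belongs to such a pair. Choose a pair with $\delta$ as short as possible. If $\delta$ is empty, then $S$ covers $V$ and we are done.

Otherwise, (N2) gives a successor $S'$ of $S$ with an instance at which the tail $\delta'$ of $\delta$ starts. By (N1), this instance lies on an optimal derivation, which is clean, and is a run in case (i). So $S'$ is not rejected. By minimality, $S'\notin K$. Thus some $S_1\in K$ covers $S'$, with $\cost(S_1)\preceq\cost(S')$. Lemma~\ref{lem:sim}(b) gives a derivation $\delta_1$ from an instance of $S_1$ to a state covering $V$, with $\cost(\delta_1)\le\cost(\delta')$. Now
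\[
\cost(S_1)+\cost(\delta_1)\preceq\cost(S')+\cost(\delta')=\cost(S)+\cost(\delta)\preceq x^*,
\]
and $\delta_1$ is shorter than $\delta$, a contradiction.

If nothing is rejected, the same argument works with the cost condition on pairs omitted.\qed
\end{proof}

\begin{theorem}[Safe Guards]\label{thm:safe}
A guard is safe if and only if it is gain-free. For every guard that is not gain-free, some search respecting it stops without finding an existing attack. This happens for a protocol whose messages are constants, with no equations or fresh variables. The search discards only by $\blacktriangleright$, and rejects only states containing both $\inI{t}$ and $\nI{t}$.
\end{theorem}
\begin{proof}
A gain-free guard is safe by Proposition~\ref{prop:cover}(i).

Conversely, let $z_1+\cdots+z_m=-(u,e)$ be a gain, with all $z_i\in C$. We build routes $0,\ldots,m$ into a common tail. Each route but the last will be discarded in favor of the next, and the last will violate learn-only-once.

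Let $q=|u|$, and let $\kappa_1,\ldots,\kappa_q$ list the colors with the multiplicities given by $u$. Put
\[
w_i=(y_i,h_i)=w_0-(z_1+\cdots+z_i)\qquad(0\le i\le m),
\]
so that $w_m=w_0+(u,e)$. Choose first $y_0$ and then $h_0$ so large that $y_i\ge(2,\ldots,2)$ and $h_i\ge|y_i|+q$ for all $i$.

\emph{The protocol.} The attack pattern has no strands and one goal, $g$. Outputs have color 1 unless stated otherwise. The tail consists of the roles
\[
[x_{j+1}^-,x_j^+]\ \ (1\le j\le m),\qquad
[b_1^-,\ldots,b_q^-,x_{m+1}^+],\qquad
[b_j^+]\ \ (1\le j\le q).
\]
If $e\ge1$, add a role $Z=[p^+,\ldots,p^+,b_1^+]$ with $e-1$ copies of $p^+$, whose last output has color $\kappa_1$. The constant $p$ is never an input, so it can only be skipped.

For $0\le i<m$, route $i$ consists of $n=|y_i|$ roles, whose last outputs have the colors counted by $y_i$. The first $n-1$ are
\[
[g_{i,2}^-,p^+,\ldots,p^+,g^+],\qquad[g_{i,j+1}^-,g_{i,j}^+]\ \ (2\le j<n).
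\]
For $i\ge1$, there are $h_i-n$ copies of $p^+$ and the last role is $[x_1^-,g_{i,n}^+]$. For $i=0$, there are $h_0-n-q$ copies and the last role is
\[
[x_1^-,\ b_1^+,\ldots,b_q^+,\ b_1^-,\ldots,b_q^-,\ g_{0,n}^+],
\]
in which $b_j^+$ has color $\kappa_j$.

\emph{The routes.} The root has one successor for each $i<m$. For $i\ge1$, a path without branching then leads to a node $X_{i,1}$ of cost $w_i$ whose only goal is $x_1$. For $i=0$, such a path leads to a node $B$ of cost $w_0-(0,q)$. Its goals are $b_1,\ldots,b_q$, and its only nonempty past is $[x_1^-,b_1^+,\ldots,b_q^+]$. Skipping these $q$ outputs gives a node $X_{0,1}$ of cost $w_0$, with goals $x_1,b_1,\ldots,b_q$.

Route $m$ also passes through $B$. It learns $b_q,\ldots,b_2$ from the nonempty past. If $e=0$, it learns $b_1$ in the same way. If $e\ge1$, it skips $b_1^+$, learns $b_1$ from a new strand of $Z$, and skips the $e-1$ copies of $p^+$. Either way it reaches a node $X_{m,1}$ of cost $w_m$ whose only goal is $x_1$.

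For $j\le m+1$, let $X_{i,j}$ result from $X_{i,1}$ by learning $x_1,\ldots,x_{j-1}$. All strands of these nodes are initial. For $0\le i<m$, the node $X_{i+1,i+2}$ covers $X_{i,i+2}$, and
\begin{equation}\label{eq:discard}
X_{i+1,i+2}\blacktriangleright X_{i,i+2},\qquad
\cost(X_{i,i+2})-\cost(X_{i+1,i+2})=z_{i+1}.
\end{equation}
There is a run: continue from $X_{0,1}$ through the whole tail, learning the $b_j$ last.

\emph{The closed set.} Call a node $S$ \emph{trapped} if some $b_j$ is a negative fact and some $x_i$ lies in $\need(S)$. A trapped node is not initial. Each of its successors is trapped or rejected, because learning $x_i$ creates the goal $x_{i+1}$ when $i\le m$, and all the goals $b_j$ when $i=m+1$.

Let $K$ consist of the paths from the root to $X_{i,i+1}$ for $0\le i<m$, together with all unrejected trapped nodes reached from these paths through unrejected trapped nodes. In particular $X_{m,m+1}\in K$. The set $K$ contains no initial state. It is finite, since no constant is learned twice along any of its branches.

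A step leaving one of these paths either learns some $b_j$ and gives a trapped node, or gives one of the nodes $X_{i,i+2}$. The latter may be discarded by \eqref{eq:discard}. So $K$ is closed. A search produces it by exploring route 0 up to $X_{0,1}$ and the trapped nodes, then routes $m-1,\ldots,1$, and finally examining $X_{0,2}$.\qed
\end{proof}

A guard permits discards and does not force them, so the search just constructed need not be eager. The one in Example~\ref{ex:basic} can be.

\subsection{Finite Search Spaces}

The counting guard is safe: the first $k$ coordinates of each of its elements have a nonnegative sum, which is false for a gain. A more obvious response to Example~\ref{ex:basic} would be to require that the negative facts of the subsuming state appear in the subsumed one. That requirement can destroy termination.

\begin{example}
Take the roles $[p(X)^-,h(X)^+]$ and $[p(Y)^-,p(f(Y))^+]$, and the goal $h(Z)$. Below the root, the narrowing tree is a single branch $S_0,S_1,\ldots$ of clean states. The state $S_n$ has the goal $p(Y)$ and the negative facts $h(f^n(Y))$ and $p(f^j(Y))$ for $1\le j\le n$.

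The counting guard discards $S_1$ in favor of $S_0$. If negative facts must be matched, nothing is discarded. Matching the goals fixes $Y$, and then the facts headed by $h$ differ.
\end{example}

We say that the narrowing tree has a \emph{finite basis} if there are finitely many nodes such that every node is covered by one of them.

\begin{theorem}[Termination]\label{thm:term}
Suppose that the test rejects only states that are not clean.
\begin{enumerate}
\item[(a)] If some search with a safe guard stops, the narrowing tree has a finite basis. The same holds if some search with unguarded subsumption and no test stops.
\item[(b)] If the narrowing tree has a finite basis, every fair and eager search with the counting guard stops.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If the search finds an initial state, that node is a basis. Otherwise its kept nodes form a finite closed set, which covers every node by (N1), Theorem~\ref{thm:safe} and Proposition~\ref{prop:cover}.

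(b) Suppose that the search does not stop. Its set $K$ of kept nodes is then closed and infinite. By Proposition~\ref{prop:cover}(ii), each basis node is covered by a member of $K$. By transitivity, some finite $K_0\subseteq K$ is a basis. Let $L$ be the maximum of $\ell$ on $K_0$. Once all of $K_0$ has been kept, the search keeps no further node with $\ell\ge L$.

There are only finitely many nodes with $\ell<L$. Indeed, the tree is finitely branching, each step retracts an output, and only learning steps add strands. Hence $K$ is finite, a contradiction.\qed
\end{proof}

In this setting, then, termination with the counting guard does not depend on the order of a fair and eager search. Moreover, under a safe guard the learn-only-once check can shrink a search space, but cannot make up for the lack of a finite basis. The theorem says nothing about the additional termination obtained from grammars.

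\subsection{The Super-Lazy Intruder}

The super-lazy intruder \cite[Section 4.7]{EMM11}, a relative of the lazy intruder of Basin et al.\ \cite{BMV05}, replaces a trivially obtainable goal, such as a variable, by a \emph{ghost}. If the ghost later becomes nontrivial, the search returns to the state that created it and restores the instantiated goal. Counting alone does not make this mechanism complete.

Both examples below have no equations. They use the pattern $\inI{s}$, for a constant $s$, and the decryption role
\[
D=[K^-,\enc(K,s)^-,s^+].
\]

\begin{example}\label{ex:ghost}
Add the following roles, where $a$ and $\key$ are constant keys:
\[
[a^+],\qquad[a^-,\enc(\key,s)^+],\qquad[\enc(\key,s)^-,c^+],\qquad[c^-,s^+].
\]
Executing them in order reveals $s$. In the first layer of the search, $D$ gives a state with the ghost $K$ and the single goal $\enc(K,s)$. The actual attack passes, in the second layer, through a state with the single goal $\enc(\key,s)$.

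The first state subsumes the second, and has fewer negative facts. The exemption in \cite[Section 4.7.2]{EMM11} does not apply, as the second state has never been resuscitated. So every breadth-first search with this subsumption discards it. The surviving branch binds $K$ to $\key$ and restores the goal $\key$, which no role outputs. No attack is found.
\end{example}

\begin{example}\label{ex:partial}
Instead, add one role, which discloses its key after using it:
\[
::r::[\enc(\key(r),s)^+,\ \key(r)^+].
\]
Together with $D$, it reveals $s$. The search makes $K$ a ghost and learns $\enc(K,s)$. Rule (6) of \cite{EMM11} does this by introducing the \emph{partial} strand $::r::[nil\mid\enc(\key(r),s)^+]$, and $K$ becomes $\key(r)$.

Resuscitation restores the goal $\key(r)$, as in the worked example of that paper, and copies the strand that generates $r$ as $::r::[\enc(\key(r),s)^+\mid nil]$. This copy does not output the key, and no other strand may generate $r$. The attack is lost without any use of subsumption. Thus the mechanism does not have the completeness that Theorem 4 of \cite{EMM11} is meant to establish.
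\end{example}

We make two changes. A rollback will copy no strands, so a fresh variable may be left without a generating strand, as already happens in attack patterns. Also, a state will subsume only if its ghosts can be paid for.

A \emph{history} $H$ is a sequence of moves from an instance of $A$. Its last state is $S(H)$, and $\ell(H)=\ell(S(H))$. A move is a step, a \emph{suspension} or a \emph{pin}. A suspension removes a goal occurrence and records it as a ghost. A pin leaves the state unchanged and marks a goal occurrence, which cannot afterwards be suspended or pinned.

A \emph{lazy search} builds a tree of histories, starting with the empty history at $A$. It may \emph{report} a kept history whose last state is initial. Every other kept history $H$ is processed in one of three ways.
\begin{description}
\item[Expand.] If $S(H)$ is not initial, create one child for each narrowing step, applying its unifier to the whole history.
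\item[Suspend.] Create one child by suspending an unpinned goal.
\item[Roll back.] Choose a suspension in $H$, delete all later moves, and replace the suspension by a pin of the same goal. The one child is this history, or any history of which it is an instance.
\end{description}
The last clause allows any part of the bindings found since the suspension to be retained. The choice among the three ways is arbitrary. The intended policy suspends super-lazy goals, rolls back when a ghost ceases to be super-lazy, and reports only when no rollback is due. The search is \emph{fair} if every kept history is eventually reported or processed and every child is examined.

\begin{definition}[Settled History]\label{def:settled}
Call a variable \emph{active} in $H$ if it occurs in a goal, a past or a header of $S(H)$. A kept history $H$ is \emph{settled at price $d$} if:
\begin{enumerate}
\item for some substitution $\pi$ fixing the active variables, the state consisting only of the ghosts of $\pi H$, taken as goals, has a derivation to an initial state with at most $d$ learning steps and no active variable in a header;
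\item neither $H$ nor any descendant rolls back to a suspension of $H$.
\end{enumerate}
\end{definition}

A history without ghosts is settled at price 0. The other intended case is that of the void terms of \cite[Section 4.7.1]{EMM11}, which are dropped permanently. Their price is the cost of building them.

A child is kept unless the test rejects its last state or it is discarded by the following rule. A child $H'$ \emph{created by Expand} may be discarded in favor of a history $H_1$ settled at price $d$ if
\begin{equation}\label{eq:lazy}
S(H_1)\text{ covers }S(H')\qquad\text{and}\qquad\ell(H_1)+d\le\ell(H').
\end{equation}

\begin{theorem}[Joint Completeness]\label{thm:lazy}
If $A$ has a run and the test is sound, every fair lazy search reports a history.
\end{theorem}
\begin{proof}
Suppose that nothing is reported. Let $\ell^*$ be the least number of learning steps in a run. By Lemma~\ref{lem:clean}, a run with $\ell^*$ learning steps is clean.

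An \emph{anchor} is a kept history $H$ satisfying condition 2 of Definition~\ref{def:settled}, together with a derivation $\delta:V_0\to\cdots\to V_n$ from an instance of $S(H)$ to an initial state. We require that $\ell(V_n)\le\ell^*$ and that each $V_i$ be contained in a state of a clean run. The root, with a run having $\ell^*$ learning steps, is an anchor. Choose an anchor with $n$ minimal.

\emph{Following the anchor.} Each descendant $H'$ of $H$, including $H$ itself, begins with the moves of $H$, possibly with different bindings. Let $S_0,\ldots,S_j$ be its states from the end of those moves onwards. Say that $H'$ \emph{follows} $\delta$ if there are an admissible $\gamma$ and indices $0=p_0\le\cdots\le p_j\le n$, increasing strictly at each step, such that $\gamma S_i\sqsubseteq V_{p_i}$ for all $i$. The history $H$ follows $\delta$. By soundness of the test, no history that follows $\delta$ is rejected.

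Encode the moves of $H'$ after those of $H$ by a binary word, writing 1 for a pin and 0 for any other move. The words of histories that follow $\delta$ have bounded length. Indeed, there are at most $n$ steps, hence boundedly many goal occurrences, and each occurrence is suspended or pinned at most once. Order words lexicographically, with a proper prefix smaller than its extensions. Let $H'$ be a kept history that follows $\delta$ and has the greatest word.

If $H'$ is processed by Suspend, its child follows $\delta$ and extends its word. If it is processed by Roll back, the chosen suspension comes after the moves of $H$. The child again follows $\delta$, and a suffix beginning with 0 is replaced by 1. In both cases the child is kept and has a greater word, which is impossible.

So $H'$ is expanded, and $\gamma S_j$ is not initial. Apply Lemma~\ref{lem:sim}(a) to $\gamma S_j\sqsubseteq V_{p_j}$ and the rest of $\delta$. The resulting derivation ends in a state contained in $V_n$, hence initial, so it has a first step $\gamma S_j\to U$. Here $U\sqsubseteq V_p$ for some $p>p_j$. By (N2), $H'$ has a child $H''$ that follows $\delta$, with $U$ an instance of $S(H'')$. Its word is greater, so it is not kept. It is therefore discarded in favor of some $H_1$ settled at price $d$.

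\emph{A shorter anchor.} By transitivity, $S(H_1)$ covers $V_p$. Lemma~\ref{lem:sim}(b) gives a derivation $\delta_1$ from some $\gamma_1S(H_1)$ to an initial state. It has length at most $n-p<n$, and $l\le\ell(V_n)-\ell(V_p)$ learning steps. By \eqref{eq:lazy} and $U\sqsubseteq V_p$,
\begin{equation}\label{eq:budget}
\ell(H_1)+d+l\le\ell(U)+\ell(V_n)-\ell(V_p)\le\ell^*.
\end{equation}

Take $\pi$ from Definition~\ref{def:settled}. Inactive variables affect only the negative facts of $S(H_1)$, which no step reads. We may therefore redefine $\gamma_1$ to send the inactive variables involved to distinct new variables, and regard $\delta_1$ as starting at $\gamma_1\pi S(H_1)$.

Now build a run in three parts. First, perform the steps of $\gamma_1\pi H_1$, leaving every suspended goal in place. Second, perform $\delta_1$, still carrying these goals. All strands are now initial, and the goals are exactly the instantiated ghosts. Third, perform the $\gamma_1$-instance of the derivation in Definition~\ref{def:settled}. Its header variables are new, so they conflict with no existing strand.

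By \eqref{eq:budget}, this run has at most $\ell^*$ learning steps, so it is clean. Each state of $\delta_1$ is contained in one of its states. Thus $H_1$ and $\delta_1$ form an anchor, contradicting the minimality of $n$.\qed
\end{proof}

The comparison of exchange sequences in \cite[Section 4.7.2]{EMM11} is not needed here. The immediate result of a rollback is exempt from subsumption, but its narrowing successors are treated like any others.

\section{Comparison of Guards}\label{sec:comparison}

Table~\ref{tab:guards} applies Theorem~\ref{thm:safe} with $k=1$, for searches without ghosts. Vectors are written $(\Delta\ell,\Delta h)$, where $h$ is depth and each difference is the discarded node's value minus the kept node's.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|l|}
\hline
Guard & Safe & Reason\\
\hline
none & no & contains $(-1,0)$\\
$\Delta h\ge0$ & no & contains $(-1,0)$\\
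$\Delta h>0$ & yes & sums have $\Delta h>0$\\
$\Delta h>0$, or $\Delta h=0$ and $\Delta\ell\ge0$ & yes & closed under sums, has no gain\\
$\Delta\ell\ge0$ & yes & sums have $\Delta\ell\ge0$\\
$\Delta h>0$ or $\Delta\ell\ge0$ & no & $(-1,1)+(0,-1)$ is a gain\\
\hline
\end{tabular}
\caption{Safety of some guards.}\label{tab:guards}
\end{table}

The fourth row shows that a breadth-first search needs to count negative facts only when it compares two states of the same layer. The last row shows that the union of two safe guards can be unsafe. Among guards that depend on $\Delta\ell$ alone, the counting guard is the most permissive safe one, since any permitted $\Delta\ell<0$ gives the gain $(\Delta\ell,0)$.

For finite guards, safety is a linear feasibility problem.

\begin{corollary}
A finite guard $C\subseteq\ZZ^{k+1}$ is safe if and only if there is a rational vector $a$ with $a_1,\ldots,a_k\ge1$, $a_{k+1}\ge0$, and $a\cdot z\ge0$ for all $z\in C$.
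\end{corollary}
\begin{proof}
By Farkas' lemma, the system has no solution exactly when there are rational $\lambda_z\ge0$ and $\mu\ge0$ with $\sum_{z\in C}\lambda_zz+\mu=0$ and $\mu_1+\cdots+\mu_k>0$. After clearing denominators, this says that a sum of elements of $C$ is a gain. Apply Theorem~\ref{thm:safe}.\qed
\end{proof}

This gives a way to check an unguarded search after it has finished. Suppose that it used covering and a sound test, created no ghosts, and found no attack. Let $C$ be the finite set of cost differences of the discards it actually made. If the linear system is feasible, then $C$ is safe and the verdict is correct.

\section{Concluding Remarks}\label{sec:conclusions}

Transition subsumption cannot ignore history altogether if it is combined with the learn-only-once check, but one integer per state is enough. We have determined all safe guards based on differences in depth and in counts of negative facts. When learn-only-once is the only test, the counting guard terminates whenever any of them does. With a modified rollback, and with subsumption restricted to settled histories, completeness extends to the super-lazy intruder.

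We have not shown that the restriction to settled histories is the weakest possible, nor that counting preserves termination in the presence of grammars or ghosts. These questions remain open, as does the effect of the guards on the benchmarks of \cite{EMM11}.

\end{document}
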